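\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\fbox{}}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\eps}{\epsilon}
\newcommand{\En}{\mathrm{En}}
\newcommand{\Spec}{\mathrm{Spec}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{On the Exact RIP Threshold of a Bipolar Sensing Matrix with Compact Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of rows at which the bipolar sensing matrix of a random binary linear code acquires the RIP (Restricted Isometry Property) is determined up to a factor $1+o(1)$. The analysis rests on a covering lemma for large Fourier spectra, which reduces the problem to a count of subcodes.
\end{abstract}

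\section{Introduction}

The Restricted Isometry Property (RIP) \cite{LPdecoding} \cite{RIP} is a standard guarantee for $\ell_1$-recovery in compressed sensing. Wadayama \cite{Wad} studied the $p\times m$ bipolar matrix whose columns are the nonzero codewords of a random binary linear code. This matrix can be stored in $O(p\log_2 m)$ bits. His main theorem gives the recovery condition $\delta_{2S}<\sqrt2-1$, with probability greater than $1-2/(m+1)$, for sparsity $S$ up to a constant multiple of $\sqrt{p/\log_2m}$.

The matrix is essentially a random set of rows of a Walsh--Hadamard matrix, and much better bounds are known in that language \cite{universal} \cite{RV} \cite{CGV} \cite{Bou} \cite{HR}. The strongest is due to Burstein, Iosevich and Krause \cite{BIK}: $CS\log(2S)\log(2m/S)$ rows suffice, with an unspecified constant $C$. B{\l}asiok et al.\ \cite{BLLMR} used indicators of subspaces to show that this order is necessary when $S$ and $m/S$ exceed a power of $\log m$ (see also \cite{Rao}). These results leave a constant-factor gap, and they do not show that the transition is sharp. The threshold theory of random linear codes \cite{MRRSW} concerns a bounded number of codewords, which here means bounded $S$.

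In the present paper, the gap is closed. For every fixed $\delta>0$, we find the threshold for $\delta_{2S}<\delta$ with its leading constant, assuming only that $S$ and $m/S$ tend to infinity. In particular, let
\begin{equation}\label{intro}
p_0=c^*S\log_2S\,\log_2(m/S),
\end{equation}
\[
c^*=\frac{2\ln2}{\sqrt2\ln\sqrt2-\sqrt2+1}=18.26\ldots
\]
Then $(1+o(1))p_0$ rows give $\delta_{2S}<\sqrt2-1$, for the same ensemble and with the same probability as in \cite{Wad}. If $S$ is a power of two, no smaller constant is possible. For other $S$, the threshold lies asymptotically between $p_0/2$ and $p_0$, and it is given by a minimization over $2S$ real variables.

\section{Preliminaries}

\subsection{Notation}
The code length is $p$ and the number of parity checks is $r$, where $1\le r<p$. We put $n=p-r$, $N=2^n$, $m=N-1$ and $G=\mathbb F_2^n$. The order of the RIP is denoted by $k$, and
\[
d\defeq\log_2k,\quad \ell\defeq\log_2(N/k),\quad L\defeq d\,\ell\ln2 .
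\]
All limits refer to $\min(d,\ell)\to\infty$. Throughout, $\min(d,\ell)$ is assumed to be large in terms of the fixed parameters. Note that $n=o(L)$. The number of $D$-dimensional subspaces of $G$ is between $2^{D(n-D)}$ and $4\cdot2^{D(n-D)}$. For $D=d+O(1)$ it is therefore $e^{(1+o(1))L}$, and the same holds for affine subspaces.

We write $\pi(g)$ for the integral of $g$ against a measure $\pi$, and $\mu$ for the uniform probability measure. Norms of coefficient vectors are sums, whereas norms and convolutions of functions are averages over their domain. Let
\[
\chi_a(\xi)=(-1)^{a\cdot\xi},\quad f_x=\sum_{a\in G}x_a\chi_a,\quad \hat g(a)=\mu(g\chi_a),
\]
\[
\Spec(g)\defeq\{a:|\hat g(a)|\ge1/\sqrt k\}.
\]
The set of $k$-sparse unit vectors in $\mathbb R^G$ is $\Sigma_k$. For $x\in\Sigma_k$ we have $\mu(f_x^2)=1$ and $f_x^2\le k$. The additive energy $\En(A)$ is the number of quadruples in $A^4$ with sum zero. Relative entropy is denoted by $\KL$.

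\subsection{Restricted isometry property (RIP)}
\begin{definition}
The RIP constant $\delta_k$ of a matrix $\Phi$ is the maximum of $\bigl|\|\Phi x\|_2^2-1\bigr|$ over $k$-sparse unit vectors $x$. Values $\delta_k\ge1$ are allowed.
\hfill\qed
\end{definition}
By \cite{RIP}, $\ell_1$-minimization recovers every $S$-sparse vector when $\delta_{2S}<\sqrt2-1$.

\subsection{Known tools}

(T1) For $\varrho>0$ there is $J(\varrho)$ with the following property. From any set $A$ in a binary vector space with $|A|\le K$, one can delete at most $J(\varrho)$ affine subspaces of size at most $K$ so that the remainder has energy at most $\varrho K^3$.

Indeed, suppose $\En(A)>\varrho K^3$. The Balog--Szemer\'edi--Gowers theorem \cite{TV} gives $A'\subset A$ with $|A'|\ge c_\varrho K$ and $|A'+A'|=O_\varrho(K)$. By Ruzsa's theorem \cite{Ruz}, $A'$ lies in an affine subspace of size $O_\varrho(K)$. Cut this subspace into $O_\varrho(1)$ affine subspaces of size at most $K$, delete them, and repeat.

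(T2) Let $\omega$ be the empirical measure of a finite sequence, and let $\nu$ be that of $p$ of its terms drawn without replacement. The Chernoff bound applies to such samples \cite{Hoe}. Thus, for a set $X$, $c\ge0$ and $0<\gamma\le1\le\lambda$, each of
\begin{align}
|\nu(X)-\omega(X)|&\le\gamma\,\omega(X)+c/(\gamma p),\label{ch1}\\
\nu(X)&\le e^\lambda\omega(X)+c/(\lambda p)\label{ch2}
\end{align}
fails with probability at most $2e^{-c}$.

(T3) Let $\omega$ be the empirical measure of $q$ independent uniform points of $G$, and let $F$ be $b$-Lipschitz on $[-R,R]$. Symmetrization and contraction \cite[Ch.~11]{BLM} give
\[
E\sup_{\|z\|_1\le R}|(\omega-\mu)(F(f_z))|=O(bR\sqrt{n/q}).
\]

(T4) Let $Z=\sup_g\sum_{i=1}^pg(\xi_i)$, where the $\xi_i$ are i.i.d.\ on a finite set. Suppose that every $g$ has mean zero, variance at most $\sigma^2$, and $|g|\le1$. With $v=2EZ+p\sigma^2$, we have $\mathrm{Var}\,Z\le v$ and Bousquet's inequality \cite[Ch.~11, 12]{BLM}:
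\[
\Pr[Z\ge EZ+t]\le\exp\bigl(-t^2/(2v+2t/3)\bigr).
\]

(T5) By the data processing inequality, an event of $\sP$-probability at least $1/2$ has $\sQ$-probability at least $\frac14e^{-2\KL(\sP\|\sQ)}$.

\section{Threshold for sensing matrices based on binary linear codes}

\subsection{Construction of the sensing matrix}
The following construction is that of \cite{Wad}.
\begin{definition}
Let $H$ be uniform on $\mathbb F_2^{r\times p}$. Take $m$ distinct nonzero words $c$ with $Hc=0$. The matrix $\Phi(H)$ has the vectors $((-1)^{c_i}/\sqrt p)_{i\le p}$ as its columns. Its RIP constant is $\delta_k(H)$.
\hfill\qed
\end{definition}

Let $\xi_1,\dots,\xi_p$ be independent uniform points of $G$, with empirical measure $\nu$, and put
\[
\Delta\defeq\max_{x\in\Sigma_k}|\nu(f_x^2)-1|.
\]
\begin{lemma}\label{transfer}
For every interval $B$,
\[
\Pr[\delta_k(H)\in B]<2^{-n}+2\Pr[\Delta\in B].
\]
(Proof) The matrix $H$ is rank deficient with probability less than $2^{-n}$. Otherwise its kernel is a uniform $n$-dimensional code. The generator matrix $(\xi_1,\dots,\xi_p)$ has rank $n$ with probability greater than $1-2^{-r}\ge1/2$, and it then generates a code with the same law. Indexing codewords by their messages gives $\|\Phi x\|_2^2=\nu(f_x^2)$. The missing zero codeword is irrelevant, since translating $x$ does not change $f_x^2$.
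\hfill\qed
\end{lemma}

The threshold is expressed through a large deviation exponent. We identify $G$ with $\{0,\dots,N-1\}$ by binary expansion.
\begin{definition}
Let $\Lambda_x(\lambda)\defeq\mu(e^{\lambda f_x^2}-1-\lambda f_x^2)$ and
\[
I_k(\delta)\defeq\min_x\sup_{\lambda\ge0}\{\lambda\delta-\Lambda_x(\lambda)\},
\]
where $x$ ranges over unit vectors supported on $\{0,\dots,k-1\}$. This number does not depend on $n$. The {\em critical length} is
\[
p^*(\delta)\defeq\frac{L}{I_k(\delta)}=\frac{\ln k\,\log_2(N/k)}{I_k(\delta)}.
\]
We also put $\Gamma(\delta)\defeq(1+\delta)\ln(1+\delta)-\delta$.
\hfill\qed
\end{definition}

\begin{lemma}\label{rate}
(a) For every $y\in\Sigma_k$,
\[
\sup_{\lambda\ge0}\{\lambda\delta-\Lambda_y(\lambda)\}\ge I_k(\delta).
\]
(b) $\Gamma(\delta)/k\le I_k(\delta)\le\Gamma(\delta)/2^{\lfloor d\rfloor}$.\\
(c) $I_k(c\delta)\ge c^2I_k(\delta)$ for $0<c\le1$.\\
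The proof is given in the Appendix.
\hfill\qed
\end{lemma}

A union bound over $e^{(1+o(1))L}$ subcodes suggests the length $p^*(\delta)$. The difficulty is to show that all other vectors have a negligible effect.

\subsection{Covering of large spectra}

Suppose $\|g\|_2=O(1)$ and $\|g\|_1\le\sqrt{M/k}$. We show that $\Spec(g)$ can be nearly covered by a set of size $O(k)$ which has a description of length $o(ML)$ as $M\to\infty$. A bound $O(ML)$ would determine only the order of the threshold.

We use Maurey's empirical method in the following form. If $\|v\|_1\le R$, a {\em signed sample} of $v$ at scale $R$ is a random pair $(\xi,\sigma)$. With probability $\|v\|_1/R$, the point $\xi$ is drawn proportionally to $|v|$ and $\sigma=\mathrm{sign}\,v(\xi)$. Otherwise $\xi$ is uniform and $\sigma=0$. Thus $E[\sigma u(\xi)]=\mu(vu)/R$ for all $u$.

The first lemma predicts the peaks of a function whose spectrum lies in a known set of small energy.

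\begin{lemma}\label{local}
For $\tau,\gamma\in(0,1)$ there are $\varrho,C>0$ with the following property. Let $A$ be a set of characters of a finite binary space $W$, with $|A|\le K$ and $\En(A)\le\varrho K^3$. Let $K\ge1$ and $\beta K\ge1/\gamma$. There is a random set $B\subset W$ such that, for each $u\in\mathrm{span}\,A$ with $\|u\|_2\le1$, the event
\begin{equation}\label{success}
\mu(B)\le C\beta,\quad\mu(\{|u|\ge\beta^{-1/2}\}\setminus B)\le\tau\beta
\end{equation}
has probability at least $\exp(-8\gamma\beta K\ln(6K))$. The law of $B$ does not depend on $u$.

(Proof) For $\beta\ge1$, take $B=W$. Otherwise put
\[
\theta^2=\tau/20,\quad b=\gamma\theta/4,\quad\zeta=\theta^2b/2,\quad\varrho=\theta^2\zeta^3.
\]
The set $B_0=\{|u|\ge\beta^{-1/2}\}$ has measure at most $\beta$. The orthogonal projection $\Pi$ onto $\mathrm{span}\,A$ is convolution with $\kappa=\sum_{\chi\in A}\chi$. Let $T=1_{B_0}\Pi$ and $v=(TT^*+\theta^2)^{-1}Tu$. Then $v$ is supported on $B_0$, and
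\[
\|v\|_2\le1/(2\theta),\qquad1_{B_0}(u-\Pi v)=\theta^2v.
\]
The truncation $\kappa'=\kappa1_{\{|\kappa|\le\zeta K\}}$ satisfies $\|\kappa-\kappa'\|_1\le\En(A)/(\zeta K)^3\le\theta^2$. Hence $v'=\kappa'*v$ satisfies $\|v'\|_2\le1/\theta$ and $\|1_{B_0}(u-v')\|_2\le\theta$. It follows that $|v'|\ge\beta^{-1/2}/2$ on $B_0$, apart from a set of measure at most $4\theta^2\beta$.

Draw $s=\lceil\gamma\beta K\rceil\le2\gamma\beta K$ independent signed samples $(w_i,\sigma_i)$ of $v$ at scale $R=\sqrt\beta/\theta$. Define
\[
Z_i(w)=\frac{\sigma_i\kappa'(w+w_i)}K,\quad Y=\Bigl(\sum_iZ_i\Bigr)^2+\sum_iZ_i^2,
\]
and $B=\{Y\ge\theta^2b^2/2\}$. We have $|Z_i|\le\zeta$ and $EZ_i=v'/(RK)$.

Fix a point at which $|v'|\ge\beta^{-1/2}/2$, so that $|E\sum Z_i|\ge2b$. Let $V=E\sum Z_i^2$. If $V\le\theta^2b^2$, Chebyshev's inequality gives $\Pr[|\sum Z_i|<b]\le\theta^2$. If $V>\theta^2b^2$, it gives $\Pr[\sum Z_i^2<V/2]\le4\zeta^2/V\le\theta^2$. Therefore $E\mu(B_0\setminus B)\le5\theta^2\beta=\tau\beta/4$. Moreover,
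\[
E\mu(Y)\le s^2/(\beta K^2)+2s/K\le8\beta.
\]
By Markov's inequality, (\ref{success}) holds with probability at least $1/2$, with $C=64/(\theta b)^2$.

Now draw the pairs $(w_i,\sigma_i)$ uniformly from $W\times\{0,\pm1\}$ instead, so that $B$ no longer depends on $u$. By Jensen's inequality, the relative entropy per pair is at most $\ln(3\|v\|_2^2/R^2+3)\le\ln(6K)$. The claim follows from (T5).
\hfill\qed
\end{lemma}

The next lemma locates a spectrum one bit at a time, as in the algorithms of Goldreich--Levin \cite{GL} and Kushilevitz--Mansour \cite{KM}. The additional idea is that the samples needed at each stage can be predicted from the earlier stages by Lemma \ref{local}.

\begin{lemma}\label{tower}
For $\eps,\eps'\in(0,1)$ there are $\varrho_0,M_0,C>0$ such that, for every $M\ge M_0$, there is a random set $\mathcal C\subset G$ with the following property. Suppose
\begin{equation}\label{gnorm}
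\|g\|_2\le1/\eps,\qquad\|g\|_1\le\sqrt{M/k},
\end{equation}
and let $A\subset\Spec(g)$ satisfy $\eps k\le|A|\le k$ and $\En(A)\le\varrho_0k^3$. Then
\[
\Pr\bigl[|\mathcal C|\le Ck,\ |\mathcal C\cap A|\ge\eps^4k/18\bigr]\ge e^{-\eps'ML}.
\]
(Proof) We define an experiment $\sP$ that uses $g$ and $A$, and compare it with an experiment $\sQ$ that does not. Small constants $\tau,\gamma,\varrho_0$ will be chosen in this order. Put
\[
\beta_0=\frac Mk,\quad\lambda=\frac1{3\sqrt k},\quad\lambda'=\frac{\eps\sqrt k}{3\sqrt{\beta_0}}.
\]

{\em Step 1: pruning.} For $A'\subset A$ and $B'\subset G$, let $u=\sum_{a\in A'}\mathrm{sign}(\hat g(a))\chi_a$ and $g'=g1_{B'}$. Choose $A',B'$ to maximize
\[
\mu(ug')-\lambda|A'|-\lambda'\|g'\|_1.
\]
The pair $(A,G)$ has value at least $\eps\sqrt k/3$. Since $\mu(ug')\le|A'|^{1/2}/\eps$, we get $|A'|\ge\eps^4k/9$. Deleting one element from either set cannot increase the value. After renaming $g'$ as $g$, we therefore have (\ref{gnorm}) and
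\begin{equation}\label{core}
|\hat g|\ge\lambda\ \text{on }A',\qquad|u|\ge\lambda'\ \text{on }\mathrm{supp}\,g.
\end{equation}

{\em Step 2: the experiment $\sP$.} Choose a uniform chain of subspaces $W_0\subset\dots\subset W_n=G$ with $\dim W_j=j$. A {\em $j$-class} is a coset of $W_j^\perp$, or equivalently a character of $W_j$. The classes form a binary tree. Let $j_0=\lceil d+\log_2(1/\tau)\rceil$.

Independently for $j_0<j\le n$, choose a uniform coset $U_j$ of $W_j$, and let $g_j$ be the restriction of $g$ to $U_j$. Draw $s=\lceil C_0M\rceil$ independent signed samples $(w_i,\sigma_i)$ of $g_j$ at scale $R=200\sqrt{\beta_0}$. If $\|g_j\|_1>R$, sample the zero function instead. The absolute constant $C_0$ is chosen so that $R^2/s\le\lambda^2/3200$. The $j$-class of $a$ {\em passes} if
\[
\Bigl|\frac Rs\sum_i\sigma_i\chi_a(w_i)\Bigr|\ge\frac\lambda2 .
\]
This condition depends on $a$ only through its class.

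The {\em mass} of a class is the sum of $\hat g^2$ over it. A class is {\em light} if its mass is at most $\lambda^2/3200$. An element $a\in A'$ is {\em isolated} if the other elements of its $j_0$-class have total mass at most $\lambda^2/3200$. A nonzero vector lies in $W_j^\perp$ with probability at most $2^{-j}$. Hence each $a\in A'$ is isolated with probability $1-O_\eps(\tau)$.

Condition on the chain. The event $\|g_j\|_1>R$ has probability at most $1/200$. The average of $g\chi_a$ over $U_j$ has mean $\hat g(a)$, and its second moment is the mass of the $j$-class of $a$. Apply Chebyshev's inequality at distance $\lambda/4$ to this average and to the sampling error. The class of an isolated element fails with probability at most $3/200<1/64$. A light class passes with probability at most $2/200<1/64$. Tests at different levels are independent.

Define $b$ by $64^b=1/\tau$. Let $\mathcal C_j$ consist of the $j$-classes such that, for every $1\le t\le j-j_0$, at most $t/2+b$ of the last $t$ classes on the path to it (itself included) fail. The class of an isolated element is outside $\mathcal C_j$ with probability at most
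\[
\sum_{t\ge1}2^t64^{-t/2-b}\le\tau.
\]
If the last $t$ classes on a path are light, its endpoint is in $\mathcal C_j$ with probability at most $2^t64^{b-t/2}=4^{-t}/\tau$. For each $j$-class take the largest such $t\le j-j_0$. Its ancestor at level $j-t$ is a $j_0$-class or is not light, so there are $O_\eps(2^tk/\tau)$ classes with this $t$. Thus
\[
E|\mathcal C_j|\le K_1k,\qquad K_1=K_1(\eps,\tau)\ge1.
\]
Put $\mathcal C=\mathcal C_n$. For small $\tau$, with $\sP$-probability at least $1/2$,
\begin{equation}\label{win}
|\mathcal C|\le4K_1k,\qquad|\mathcal C\cap A'|\ge|A'|/2.
\end{equation}

{\em Step 3: predicting the samples.} Let $j\ge d+\sqrt\ell$, and put
\[
K=\frac{2K_1k}\tau,\qquad\beta=\frac{4k}{\tau\lambda'^2}=\frac{36\beta_0}{\tau\eps^2}.
\]
Then $M\le\beta K=O_{\eps,\tau}(M)$, and we set $M_0=1/\gamma$. Take $\varrho$ from Lemma \ref{local} with parameters $(\tau^2,\gamma)$.

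Form a set $\mathcal D_j$ as follows. Start with the children of $\mathcal C_{j-1}$. Discard all of them if there are more than $K$, which has probability at most $\tau$. Then apply (T1), by a fixed rule, to reduce the energy to at most $\varrho K^3$.

Suppose a deleted affine subspace contains the classes of $y$ elements of $A'$. By Cauchy--Schwarz, at least $y^4/K$ quadruples from $A'$ have their sum in $W_j^\perp$. The expected total number of such quadruples is at most $\varrho_0k^3+2^{-j}k^4$. So the expected number of elements of $A'$ lost through (T1) is at most
\[
J(\varrho)\bigl(Kk^3(\varrho_0+2^{-\sqrt\ell})\bigr)^{1/4}\le\tau k,
\]
if $\varrho_0$ is small enough. Let $u_j$ be the sum of those terms of $u$ whose classes lie in $\mathcal D_j$. In expectation, $O_\eps(\tau k)$ terms are omitted. Given the chain, $U_j$ is independent of $u_j$. With norms taken on $U_j$, we obtain
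\[
E\|u_j\|_2^2\le k,\qquad E\|u-u_j\|_2^2=O_\eps(\tau k).
\]
Call stage $j$ {\em regular} if $\|u_j\|_2^2\le k/\tau$. This has probability at least $1-\tau$.

Identify $U_j$ with $W_j$ by a fixed rule of translation. Before the samples are drawn, let $\sP$ also draw the random set $B_j\subset U_j$ of Lemma \ref{local} for $(\mathcal D_j,K,\beta)$. At a regular stage, condition this draw on (\ref{success}) for the function $\sqrt{\tau/k}\,u_j$. The set $B_j$ has no influence on the samples under $\sP$.

By (\ref{core}), at a regular stage the set $\mathrm{supp}\,g_j\setminus B_j$ has relative measure at most $\tau^2\beta+4\|u-u_j\|_2^2/\lambda'^2$. This bound has expectation $O_\eps(\tau\beta_0)$. Call a sample $(w,\sigma)$ {\em missed} if $\sigma\ne0$ and either the stage is irregular or $w\notin B_j$. Since $E\|g_j\|_2^2\le\eps^{-2}$, Cauchy--Schwarz gives
\begin{equation}\label{miss}
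\sP[\text{missed}]\le\tau+O_\eps(\sqrt{\tau\beta_0})/R=O_\eps(\sqrt\tau).
\end{equation}

{\em Step 4: the experiment $\sQ$.} Draw the chain and the cosets as before, and draw $B_j$ without conditioning. For each sample, take $\sigma$ uniform on $\{0,\pm1\}$. Take $w$ from the equal mixture of the uniform laws on $U_j$ and $B_j$, using $U_j$ alone if $B_j$ is empty or $j<d+\sqrt\ell$. Compute $\mathcal C_j$ and $\mathcal D_j$ by the same rules. This experiment does not depend on $g$ or $A$.

Put $q=|g(w)|/R$. The likelihood ratio of a sample is at most $6$ if $\sigma=0$. If $\sigma\ne0$, it is at most $6q\le6kq\beta_0$. If in addition $j\ge d+\sqrt\ell$ and the sample is not missed, it is at most $6q|B_j|/|U_j|=O_{\eps,\tau,\gamma}(q\beta_0)$. Moreover,
\[
E[q\beta_01_{\{\sigma\ne0\}}]\le\beta_0E\|g_j\|_2^2/R^2\le\eps^{-2}.
\]
Use $\ln(q\beta_0)\le q\beta_0$ and (\ref{miss}). The expected log-likelihood ratio of a sample is at most $O_{\eps,\tau,\gamma}(1)+O_\eps(\sqrt\tau\,d)$ for $j\ge d+\sqrt\ell$. It is at most $O_\eps(d)$ at the earlier stages, of which there are at most $\sqrt\ell$. Each $B_j$ contributes at most $8\gamma\beta K\ln(6K)$. There are at most $\ell$ stages, so the chain rule gives
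\[
\KL(\sP\|\sQ)\le\bigl(O_\eps(\sqrt\tau)+O_{\eps,\tau}(\gamma)+o(1)\bigr)ML,
\]
uniformly in $M$. Choose $\tau$ and then $\gamma$ so that this is at most $\eps'ML/3$, and apply (T5) to (\ref{win}).
\hfill\qed
\end{lemma}

\begin{lemma}\label{cover}
For $\eps\in(0,1)$ there is $C\ge1$ with the following property. For each integer $M\ge1$ there is a family $\mathcal A_M$ of nonempty subsets of $G$, each of size at most $Ck$, with
\[
\ln|\mathcal A_M|\le(\eps M+C)L.
\]
For every $g$ satisfying (\ref{gnorm}), some member of $\mathcal A_M$ contains all but at most $\eps k$ elements of $\Spec(g)$.

(Proof) Apply Lemma \ref{tower} with $\eps'=\eps^7/19$ and $M'=\max(M,M_0)$. Draw $\lceil Ne^{\eps'M'L}\rceil$ independent copies of $\mathcal C$ and discard the oversized ones. For a given set $A$ as in that lemma, all copies fail with probability at most $e^{-N}$. There are at most $2^N$ such sets, so one fixed list works for all of them.

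By Parseval's identity, $|\Spec(g)|\le k/\eps^2$. By (T1), deleting $O_\eps(1)$ affine subspaces leaves energy at most $\varrho_0k^3$. We may enlarge these subspaces to dimension $\lceil\log_2(k/\eps^2)\rceil$, so that each has $e^{(1+o(1))L}$ choices. While more than $\eps k$ elements remain, take $\lceil\eps k\rceil$ of them as $A$, and delete a member of the list that contains at least $\eps^4k/18$ of them. This happens at most $18/\eps^6$ times. The possible unions of deleted sets, with $0$ added, form $\mathcal A_M$.
\hfill\qed
\end{lemma}

\subsection{Analysis based on the covering lemma}

In this subsection, $p\ge c_0kL$ for a fixed $c_0>0$. Constants may depend on $c_0$, and all estimates are uniform in $p$. We generate the sample in two steps. First draw a sequence $\Omega$ of $k^6p$ independent uniform points, with empirical measure $\omega$. Then draw $p$ of its terms without replacement. With $\Theta=\ln(4k^6p/\ell)$, we have
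\begin{equation}\label{sizes}
k\ell\Theta=O(p),\qquad k\ell+k\Theta=o(p).
\end{equation}

The next lemma is a version of the entropic descent of Burstein, Iosevich and Krause \cite{BIK}.

\begin{lemma}\label{descent}
Fix $\Omega$, a nonempty set $A\subset G$, $\rho>0$ and $\gamma\in(0,1)$. Let $\eta_i=\eta_0(1+\gamma)^{-i}$ with $0<\eta_0\le\sqrt k$. There is a countable set of {\em $(A,\rho)$-words}, each having a depth $i\ge0$, a function $h$ on $G$ and a cost $c\ge0$, such that $\sum e^{-c}\le2e^{-\ell}$ and the following holds. Every $z$ supported on $A$ with $\|z\|_1\le\rho\sqrt k$ and $\|z\|_2\le3$ has a word of each depth $i$, with $|f_z-h_i|\le\eta_i$ on $\Omega$ and
\[
\sum_i\eta_i^2c_i\le C_\gamma k\Bigl(\rho^2\Theta\ln\Bigl(2+\frac{36|A|}{\rho^2k}\Bigr)+\ell\Bigr).
\]
The proof is given in the Appendix.
\hfill\qed
\end{lemma}

We now show that values of $f_x$ much smaller than $\sqrt k$ cause little deviation, however small $c_0$ is. The decomposition into level sets follows \cite{Bou} \cite{HR} \cite{BIK}. The gain comes from Lemma \ref{cover}.

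\begin{lemma}\label{bulk}
For $\eps>0$ there is $\alpha\in(0,1)$ such that $\varphi(t)=\min(t^2,\alpha^2k)$ satisfies
\[
\max_{x\in\Sigma_k}|(\nu-\mu)(\varphi(f_x))|\le\eps
\]
with probability $1-o(1)$.

(Proof) We will choose $\gamma$ small and then $\theta$ small. Put
\[
\lambda=\theta^{-2},\quad\kappa=\lambda e^\lambda,\quad\eps_1=\min\{\theta^2/2,(32\kappa)^{-1/2}\}.
\]
Apply Lemma \ref{cover} with $\eps_1$, call its constant $C_1$, and set $\alpha^2=\theta^2/C_1$. Let $t_i=\alpha\sqrt k(1+\gamma)^{-i}$ and $\eta_i=\gamma t_i$. Write $T_\eta(t)=\mathrm{sign}(t)(|t|-\eta)_+$.

{\em Step 1: the good event.} With probability $1-o(1)$,
\begin{equation}\label{pool}
|(\omega-\mu)(\varphi(f_z))|+|(\omega-\mu)(T_\eta(f_z)^2)|=o(1)
\end{equation}
uniformly in $\|z\|_1\le3\sqrt k$ and $\eta\ge0$. Indeed, (T3) bounds the expected supremum by $O(k^{-2})$ for each $\eta$. It suffices to consider the $O(k^{3/2})$ multiples of $1/k$ in $[0,3\sqrt k+1]$. Fix such an $\Omega$.

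Consider all $M\ge1$, all $A\in\mathcal A_M$, and all pairs of an $(A,2)$-word and a $(G,3\theta)$-word of equal depth $i$. For each such choice, require (\ref{ch1}) with
\begin{equation}\label{Xset}
X=\{|h'+h''|>t_i\},\quad c=c'+c''+\ln|\mathcal A_M|+M.
\end{equation}
For each $(G,3)$-word of depth $i$, require (\ref{ch2}) for $Y=\{|h|>3\eta_i\}$, with the cost of that word. By a union bound, all requirements hold with probability $1-O(e^{-\ell})$. The rest of the proof is deterministic.

{\em Step 2: grouping the levels.} Fix $x\in\Sigma_k$. Consider the following objective, whose penalty is of elastic net type \cite{ZH}:
\[
\Psi_\eta(z)=\frac{\|z\|_1}{\sqrt k}+\|z\|_2^2+\kappa\|T_\eta(f_{x-z})\|_2^2 .
\]
Its minimum $V(\eta)$ is continuous and nonincreasing in $\eta\ge0$, and $0\le V(\eta)\le\Psi_\eta(x)\le2$. Group the indices $i$ by the value of $\lfloor V(\eta_i)/\theta\rfloor$. There are at most $3/\theta$ groups.

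Fix a group $I$. Put $\eta^+=\max_I\eta_i$ and $\eta^-=\inf_I\eta_i$, so that $V(\eta^-)-V(\eta^+)\le\theta$. Let $z^+$ and $z$ minimize $\Psi_{\eta^+}$ and $\Psi_{\eta^-}$, respectively. Both have $\ell_1$-norm at most $2\sqrt k$ and $\ell_2$-norm at most $\sqrt2$.

Let $g=4\kappa T_{\eta^+}(f_{x-z^+})$. Optimality of $z^+$ means that
\[
\hat g=2\sigma/\sqrt k+4z^+
\]
for a subgradient $\sigma$ of the $\ell_1$-norm at $z^+$. We have $\|g\|_2^2\le32\kappa$ and
\[
\eta^+\|g\|_1\le\langle\hat g,x-z^+\rangle\le\langle\hat g,x\rangle\le8.
\]
Thus, for $M=\lceil64k/(\eta^+)^2\rceil$, some $A\in\mathcal A_M$ contains all but $\eps_1k$ elements of $\Spec(g)$. Convexity gives
\[
\theta\ge\Psi_{\eta^+}(z)-V(\eta^+)\ge\sum_a\frac{|z_a|-\sigma_az_a}{\sqrt k}.
\]
Outside $\Spec(g)$ we have $|\sigma_a|<1/2$, so the $\ell_1$-norm of $z$ there is at most $2\theta\sqrt k$. On $\Spec(g)\setminus A$ it is at most $\sqrt{2\eps_1k}\le\theta\sqrt k$. Hence $z=z'+z''$, where $z'=z1_A$ and $\|z''\|_1\le3\theta\sqrt k$.

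{\em Step 3: errors in one group.} Apply Lemma \ref{descent} to $z'$, $z''$ and $x-z$, with parameters $(A,2)$, $(G,3\theta)$ and $(G,3)$. For $i\in I$, this gives sets $X_i,Y_i$ as in Step 1. Let $c_i$ be the cost of $X_i$ in (\ref{Xset}).

By (\ref{sizes}), the words of $z'$ contribute $o(p)$ to $\sum_It_i^2c_i$, and those of $z''$ contribute $O_\gamma(\theta^2p)+o(p)$. Since $\sum_It_i^2=O_\gamma((\eta^+)^2)$, the terms $\ln|\mathcal A_M|+M$ contribute $O_\gamma(\eps_1kL+C_1\alpha^2kL+k)$. Therefore
\begin{equation}\label{cost}
\sum_{i\in I}t_i^2c_i/p\le O_\gamma(\theta^2)+o(1).
\end{equation}
On $Y_i\cap\Omega$ we have $|f_{x-z}|>2\eta_i$, and so $|T_{\eta^-}(f_{x-z})|>\eta_i$. Summing a geometric series and using (\ref{pool}), we obtain $\sum_It_i^2\omega(Y_i)\le O_\gamma(1/\kappa)+o(1)$. By (\ref{ch2}) and Lemma \ref{descent}, the corresponding sum for $\nu$ is at most $O_\gamma(e^\lambda/\kappa+1/\lambda)+o(1)$. Thus
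\begin{equation}\label{bad}
\sum_{i\in I}t_i^2(\nu+\omega)(Y_i)\le O_\gamma(\theta^2)+o(1).
\end{equation}

{\em Step 4: summation.} On $\Omega\setminus Y_i$ we have $|f_x-h_i'-h_i''|\le6\gamma t_i$. Let $w_i=t_i^2-t_{i+1}^2$. The function $\sum_iw_i1_{\{|t|>t_i\}}$ lies between $(1+\gamma)^{-2}\varphi(t)$ and $\varphi(t)$. Also, $\varphi(t)\le\varphi(ct)\le c^2\varphi(t)$ for $c\ge1$. Consequently, on $\Omega$,
\[
\Bigl|\sum_iw_i1_{X_i}-\varphi(f_x)\Bigr|\le O(\gamma)\varphi(f_x)+\sum_iw_i1_{Y_i}.
\]
Apply (\ref{ch1}) to each $X_i$, and sum (\ref{cost}) and (\ref{bad}) over the groups. This yields
\begin{align*}
|(\nu-\omega)(\varphi(f_x))|\le{}&O(\gamma)(\nu+\omega)(\varphi(f_x))\\
&+O_\gamma(\theta)+o(1).
\end{align*}
Since $\omega(\varphi(f_x))\le1+o(1)$, the left side is at most $O(\gamma)+O_\gamma(\theta)+o(1)$. Together with (\ref{pool}), this proves the lemma.
\hfill\qed
\end{lemma}

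It remains to treat values of order $\sqrt k$. The next lemma allows peaks that come from different subcodes to be handled separately.

\begin{lemma}\label{rare}
For $\theta,\eps\in(0,1)$ there is $\zeta>0$ such that the following holds with probability $1-o(1)$. For all $k$-sparse $y,z$ with $\|y\|_2,\|z\|_2\le1$ and $\mu(f_y^2f_z^2)\le\zeta k$, the set
\[
\{\min(|f_y|,|f_z|)>\theta\sqrt k\}
\]
has measure at most $\eps/k$ under both $\mu$ and $\nu$.

(Proof) For $\mu$, use Markov's inequality. For $\nu$, apply Lemma \ref{descent} with $(G,1)$, $\gamma=1/2$ and $\eta_0=\theta\sqrt k/4$. The words of depth zero for $y$ and $z$ have cost $O_\theta(p/k)$. Call their functions $h,h'$. On $\Omega$, the set $Y=\{\min(|h|,|h'|)>2\eta_0\}$ contains the set in question, and $|f_y|,|f_z|>\eta_0$ on $Y$.

By Hoeffding's inequality, $\max_{a\ne0}|\omega(\chi_a)|=O(k^{-3})$ with probability $1-o(1)$. Then $\omega(f_y^2f_z^2)\le\zeta k+o(1)$, and so $\omega(Y)=O_\theta(\zeta+o(1))/k$. With probability $1-o(1)$, (\ref{ch2}) holds for all pairs of words, with $c$ the sum of their costs. Hence
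\[
k\nu(Y)\le O_\theta(e^\lambda\zeta+1/\lambda)+o(1).
\]
Choose $\lambda$ large and then $\zeta$ small.
\hfill\qed
\end{lemma}

\begin{lemma}\label{first}
Fix $\delta,c>0$ and $\eps\in(0,1)$. If $p\ge(1+c)p^*(\delta)$, then $\Delta\le\delta+6\eps$ with probability $1-o(1)$.

(Proof) By Lemma \ref{rate}(b), $p\ge kL/(2\Gamma(\delta))$, so the preceding lemmas apply. Take $\alpha,\varphi$ from Lemma \ref{bulk}. Put $\psi(t)=t^2-\varphi(t)$ and $\theta=\eps\alpha^2/32$. Take $\zeta_0$ from Lemma \ref{rare} for $(\theta,\eps/2)$. Let $\varrho=(\zeta_0/16)^3$ and $J=\max(1,J(\varrho))$. Take $\zeta$ from Lemma \ref{rare} for $(\theta/J,\eps/(2J^2))$. We work on the events of these lemmas.

Let $x\in\Sigma_k$. By (T1), its support splits into a set $A_0$ of energy at most $\varrho k^3$ and at most $J$ sets $A_i$ $(i\ge1)$. Each $A_i$ lies in a linear subspace $V_i$ of size at most $2k$. Whenever $|V_i\cap V_j|>\zeta k$ with $i\ne j$, merge the two sets and use the subspace $V_i+V_j$. Its size is at most $|V_i||V_j|/(\zeta k)$. After fewer than $J$ mergers, all intersections have size at most $\zeta k$. All dimensions are then at most an integer $D=d+O(1)$ that does not depend on $x$.

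Let $f=f_x$, $f_i=f_{x1_{A_i}}$ and $m_i=\mu(f_i^2)$, so that $\sum m_i=1$. For $i\ge1$, the Fourier coefficients of $f_i^2$ are supported on $V_i$ and bounded by one. Hence $\mu(f_i^2f_j^2)\le\zeta k$ for distinct $i,j\ge1$.

To bound $\mu(f_0^4)$, split the entries of $x1_{A_0}$ at the magnitude $\varrho^{-1/6}/\sqrt k$. The large entries have $\ell_1$-norm at most $\varrho^{1/6}\sqrt k$, and so give a fourth moment at most $\varrho^{1/3}k$. The small entries give at most $\varrho^{-2/3}k^{-2}\En(A_0)\le\varrho^{1/3}k$. Thus $\mu(f_0^4)\le\zeta_0k$.

Let $Y$ be the set on which $|f_0|>\theta\sqrt k$, or $|f_i|>\theta\sqrt k/J$ for two indices $i\ge1$. By Lemma \ref{rare}, $\mu(Y),\nu(Y)\le\eps/k$. We claim that
\begin{equation}\label{split}
\Bigl|\psi(f)-\sum_{i\ge1}\psi(f_i)\Bigr|\le k1_Y+\frac\eps2\varphi(f).
\end{equation}
Both terms on the left lie in $[0,k]$, which settles the points of $Y$. Outside $Y$, at most one index $i\ge1$ has $|f_i|>\theta\sqrt k/J$. If there is none, the left side vanishes. Otherwise $|f-f_i|\le2\theta\sqrt k$, and the left side is at most $|f^2-f_i^2|\le4\theta k$. It also vanishes unless $|f|\ge\alpha\sqrt k/2$. This proves (\ref{split}). Its right side has integral at most $2\eps$ under both $\mu$ and $\nu$.

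Let $\mathcal G$ be the family of functions $g:G\to\eps\mathbb Z$ with two properties. First, $0\le g\le f_y^2$ for some $y\in\Sigma_k$. Second, for some $D$-dimensional subspace $V$, the function $g$ is constant on the cosets of $V^\perp$ and is nonzero on at most $2^D/(\alpha^2k)=O(1)$ of them. Then
\[
|\mathcal G|\le e^{(1+o(1))L}k^{O(1)}=e^{(1+o(1))L}.
\]
For $g\in\mathcal G$ and $\lambda\ge0$,
\[
\ln\mu\bigl(e^{\pm\lambda(g-\mu(g))}\bigr)\le\mu(e^{\pm\lambda g}-1\mp\lambda g)\le\Lambda_y(\lambda).
\]
By Lemma \ref{rate}(a), $|(\nu-\mu)(g)|>\delta$ has probability at most $2e^{-pI_k(\delta)}\le2e^{-(1+c)L}$. With probability $1-o(1)$, this happens for no $g\in\mathcal G$.

For $i\ge1$ with $m_i>0$, rounding $\psi(f_i)/m_i$ down to multiples of $\eps$ gives a member of $\mathcal G$. Hence $|(\nu-\mu)(\psi(f_i))|\le m_i(\delta+\eps)$. Sum over $i$, and add $4\eps$ from (\ref{split}) and $\eps$ from Lemma \ref{bulk}.
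\hfill\qed
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{main}
For all $\delta,\eps>0$ there is $k_0$ with the following property. If $\min(k,N/k)\ge k_0$ and
\[
p\ge(1+\eps)\frac{\ln k\,\log_2(N/k)}{I_k(\delta)},
\]
then $\delta_k(H)<\delta$ with probability greater than $1-2^{1-p+r}$. In particular, this holds if
\begin{equation}\label{explicit}
p\ge(1+\eps)\frac{k\ln k\,\log_2(N/k)}{(1+\delta)\ln(1+\delta)-\delta}.
\end{equation}
(Proof) Put $\delta'=\delta(1+\eps)^{-1/4}$. Lemma \ref{rate}(c) gives $p\ge(1+\eps)^{1/2}p^*(\delta')$. By Lemma \ref{first}, the median of $\Delta$ is at most $\delta'+o(1)$.

Apply (T4) to $Z=p\Delta/k$, with the functions $\pm(f_x^2-1)/k$ and $\sigma^2=1/k$. The mean and the median of $Z$ differ by at most $(2EZ+p/k)^{1/2}$. Since $p/k\to\infty$, it follows that $E\Delta\le\delta'+o(1)$. Bousquet's inequality now gives
\[
\Pr[\Delta\ge\delta]\le e^{-c(\delta,\eps)p/k}\le2^{-n-1},
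\]
where the last step uses $n=o(L)$. Lemma \ref{transfer} proves the first claim, and Lemma \ref{rate}(b) gives (\ref{explicit}).
\hfill\qed
\end{theorem}

Taking $k=2S$ and $\delta=\sqrt2-1$ in (\ref{explicit}) yields (\ref{intro}).

\subsection{Asymptotic analysis}

In this subsection, we show that the constant in Theorem \ref{main} is exact. As in \cite{BLLMR}, we apply the second moment method to subspaces. A rough estimate is enough, because it can be amplified by concentration, in the manner of Frieze \cite{Fri}.

\begin{lemma}\label{second}
Fix $\delta,c,c_0>0$. If $c_0kL\le p\le(1-c)p^*(\delta)$, then
\[
\Pr[\Delta\ge\delta-o(1)]\ge e^{-o(L)}.
\]
(Proof) Let $x$ and $\lambda$ attain $I_k(\delta)$, so that $\Lambda_x'(\lambda)=\delta$. The power series of $\Lambda_x$ has nonnegative coefficients and starts in degree two. Hence $\Lambda_x(\lambda)\le\lambda\delta/2$, and $\lambda\le2I_k(\delta)/\delta=O(1/k)$.

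Let $D=\lceil d\rceil$. For each $D$-dimensional subspace $V$, transport $x$ by a linear isomorphism from $\mathbb F_2^D$ to $V$. Call the resulting function $f_V$, and define a probability density by
\[
q_V=e^{\lambda f_V^2}/Z_0,\qquad Z_0=1+\lambda+\Lambda_x(\lambda).
\]
Since $Z_0=1+O(1/k)$, we have $\|q_V-1\|_1=O(1/k)$. Under $q_V$, the variable $f_V^2$ has mean $(1+\delta)/Z_0$ and variance $O(k)$. Let $F_V$ be the event
\[
|\nu(f_V^2)-(1+\delta)/Z_0|\le L^{-1/4}.
\]
It has probability $1-o(1)$ when the $\xi_i$ are drawn from $q_V$. On $F_V$, the likelihood ratio $R_V=\prod_iq_V(\xi_i)$ satisfies
\[
\ln R_V=pI_k(\delta)+o(L)\le(1-c+o(1))L.
\]

Put $j=\lfloor\min(d,\ell)^{1/2}\rfloor$. Each $V$ meets at most $2^{2jn}=e^{o(L)}$ subspaces of dimension $D$ in dimension greater than $D-j$. A greedy choice gives a family $\mathcal V$ of $e^{(1-o(1))L}$ subspaces whose pairwise intersections have dimension at most $D-j$. The Fourier coefficients of $q_V$ are supported on $V$. For distinct $V,V'\in\mathcal V$, Parseval's identity therefore gives
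\[
E[R_VR_{V'}]\le\bigl(1+O(2^{D-j}/k^2)\bigr)^p=e^{o(L)}.
\]
Let $T=|\mathcal V|^{-1}\sum_{V\in\mathcal V}R_V1_{F_V}$. Then $ET=1-o(1)$ and
\[
ET^2\le e^{(1-c+o(1))L}/|\mathcal V|+e^{o(L)}=e^{o(L)}.
\]
Thus $\Pr[T>0]\ge e^{-o(L)}$. Finally, $T>0$ implies $\Delta\ge\delta-o(1)$.
\hfill\qed
\end{lemma}

\begin{theorem}\label{converse}
Fix $\delta>0$ and $\eps\in(0,1)$. If $\min(k,N/k)\to\infty$ and $p\le(1-\eps)p^*(\delta)$, then $\delta_k(H)>\delta$ with probability $1-o(1)$.

(Proof) Put $\delta'=\delta(1-\eps)^{-1/4}$. First let $p=\lfloor(1-\eps)p^*(\delta)\rfloor$. By Lemma \ref{rate}(c), $p\le(1-\eps)^{1/2}p^*(\delta')$. If $E\Delta$ were below $\delta'$ by a fixed amount, (T4) would bound the probability in Lemma \ref{second} by $e^{-c'L}$ for some $c'>0$. Hence
\begin{equation}\label{mean}
E\Delta\ge\delta'-o(1).
\end{equation}
An empirical measure is the average of the measures obtained by omitting one point. By convexity, $E\Delta$ is nonincreasing in $p$. So (\ref{mean}) holds for every $p$ in the theorem.

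Let $Z=p\Delta/k$. Since $p>n$, there is a $\lfloor d\rfloor$-dimensional subspace orthogonal to the first $n-\lfloor d\rfloor$ sample points. Its normalized indicator shows that $Z\ge\ell/2-p/k$. By (\ref{mean}), $p/k=O(EZ)$. Therefore $EZ\to\infty$, and (T4) gives $\mathrm{Var}\,Z=O(EZ)$. By Chebyshev's inequality, $\Delta/E\Delta\to1$ in probability. The claim follows from (\ref{mean}) and Lemma \ref{transfer}.
\hfill\qed
\end{theorem}

Theorems \ref{main} and \ref{converse} show that $p^*(\delta)$ is a sharp threshold. They also determine the RIP constant itself. For example, if $k$ runs through powers of two and $p/(kL)\to c\in(0,\infty)$, then $\delta_k(H)$ converges in probability to the positive root of
\[
(1+\delta)\ln(1+\delta)-\delta=1/c.
\]

\section{Concluding remarks}

The RIP threshold of the ensemble in \cite{Wad} has been determined to first order. The construction is unchanged, so the matrix is still described by a generator matrix of $O(p\log_2m)$ bits. Compared with \cite{BIK} and \cite{BLLMR}, the new information is the leading constant, its exact dependence on $\delta$, and the sharpness of the transition whenever $k$ and $m/k$ tend to infinity.

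The results are asymptotic. The value of $k_0$ given by the proof is very large, and no improvement is claimed for bounded sparsity. Theorem \ref{converse} concerns the RIP of a typical linear code. It does not exclude shorter codes of a special design, and it does not assert that $\ell_1$-recovery fails below $p^*(\sqrt2-1)$.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{rate}}
We use the expansion
\[
\Lambda_y(\lambda)=\sum_{j\ge2}\lambda^j\mu(f_y^{2j})/j!.
\]

(a) This is a standard compression argument. The moment $\mu(f_y^{2j})$ is the sum of $\prod_iy_{a_i}$ over $2j$-tuples with sum zero. Replacing $y$ by $|y|$ does not decrease it. Given $b\ne0$ in $G$, let $U$ be the hyperplane of vectors having a zero in the position of the leading binary digit of $b$. The moment equals
\[
\frac12\sum\Bigl(\prod_i(y_{a_i}+y_{a_i+b})+\prod_i(y_{a_i}-y_{a_i+b})\Bigr),
\]
where the sum is over tuples in $U$ with sum zero. Sorting all pairs so that $y_a\ge y_{a+b}$ for $a\in U$ thus decreases no moment.

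In each pair, $a$ is the smaller integer. Every nontrivial sorting therefore decreases $\sum_aa\,y_a$, and the process terminates. The final vector $x$ is nonincreasing. It is supported on $\{0,\dots,k-1\}$ and satisfies $\Lambda_x\ge\Lambda_y$.

(b) Since $\mu(f_x^{2j})\le k^{j-1}$, we have $\Lambda_x(\lambda)\le(e^{\lambda k}-1-\lambda k)/k$. The Legendre transform of the right side is $\Gamma(\delta)/k$. For the normalized indicator of $\{0,\dots,2^{\lfloor d\rfloor}-1\}$, equality holds with $k$ replaced by $2^{\lfloor d\rfloor}$.

(c) The expansion gives $\Lambda_x(c\lambda)\le c^2\Lambda_x(\lambda)$. Use $c\lambda$ in the supremum that defines $I_k(c\delta)$.
\hfill\qed

\subsection*{Proof of Lemma \ref{descent}}
For a probability distribution $v$ on $A\times\{\pm1\}$, put
\[
h_v=\rho\sqrt k\sum_{a,\sigma}v(a,\sigma)\sigma\chi_a.
\]
Let $w$ put mass $|z_a|/(\rho\sqrt k)$ on $(a,\mathrm{sign}\,z_a)$ and spread the remaining mass uniformly. Then $h_w=f_z$. The relative entropy of $w$ with respect to the uniform distribution is at most
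\[
\ln\Bigl(2|A|\sum w^2\Bigr)\le b\defeq\ln\Bigl(2+\frac{36|A|}{\rho^2k}\Bigr).
\]

Start with $v$ uniform, and treat $i=0,1,\dots$ in order. Put $\alpha_i=\eta_i/(\rho\sqrt k)$. While some $\xi\in\Omega$ and some sign $s$ satisfy $s(f_z-h_v)(\xi)>\eta_i$, multiply $v(a,\sigma)$ by $\exp(\alpha_is\sigma\chi_a(\xi))$ and normalize. By Hoeffding's lemma, each update decreases $\KL(w\|v)$ by at least $\alpha_i^2-\alpha_i^2/2$. If $n_i$ updates occur at stage $i$, then
\[
\sum_in_i\eta_i^2\le2\rho^2kb.
\]

A word of depth $i$ is a list of $i+1$ finite multisets of signed terms of $\Omega$, one for each stage. The updates commute, so a word determines $v$ and the function $h=h_v$. If the multisets have sizes $n_0,\dots,n_i$, define the cost to be $\sum_{j\le i}(n_j\Theta+2\ell)$.

The sum of $e^{-\Theta\cdot\mathrm{size}}$ over all multisets is $(1-e^{-\Theta})^{-2k^6p}\le e^\ell$. Hence $\sum e^{-c}\le\sum_{i\ge0}e^{-(i+1)\ell}\le2e^{-\ell}$. For the words produced from $z$, geometric summation gives
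\[
\sum_i\eta_i^2c_i\le C_\gamma\sum_j\eta_j^2(n_j\Theta+2\ell),
\]
which implies the stated bound.
\hfill\qed

\end{document}
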